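\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\eps}{\epsilon}
\newcommand{\ws}{w^{\ast}}
\newcommand{\zs}{z^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
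\newcommand{\wh}{\widehat}

\title{Learning Halfspaces with Massart Noise\\ Under Every Distribution That Identifies Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the distributions under which the weight vector of a halfspace can be recovered from noisy labels in polynomial time. They are exactly those under which polynomially many examples suffice with unlimited computation. Fix any marginal on $\R^d$ and any flipping probabilities $\eta(x)\le 1/2$. Suppose that some estimator, which knows both, locates every target hyperplane to accuracy $\eps$ from $N$ examples. We give one algorithm, which knows neither, that reaches accuracy $O(d^{3/2}\eps)$ in time $\poly(d,N,\log(1/\eps))$. In particular, anti-anti-concentration alone suffices for Massart and Tsybakov noise, and general halfspaces can be learned to optimal error in polynomial time under a Cauchy perturbation of any bounded distribution. We also treat classification under semi-random marginals. There, a single parameter of the base distribution separates quasi-polynomial learnability from Statistical Query hardness.
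\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A halfspace is a function $h_w(x)=\sgn(\ip{w}{x})$ on $\R^d$, where $\sgn(0)=1$. With correct labels, linear programming learns halfspaces under every distribution. We study the case in which each label is flipped with a probability that depends arbitrarily on the example.

\begin{definition}[Noisy halfspaces]\label{def:model}
Let $\D_x$ be a distribution on $\R^d$, let $\ws$ be a unit vector, and let $\eta(\cdot):\R^d\to[0,1/2]$. An example $(x,y)\sim\D$ is generated by drawing $x\sim\D_x$ and setting $y=-h_{\ws}(x)$ with probability $\eta(x)$ and $y=h_{\ws}(x)$ otherwise. Write $\beta(x)=1-2\eta(x)$ and $\opt=\pr[h_{\ws}(x)\ne y]$. The noise is \emph{Massart} with rate $\eta<1/2$ if $\beta(x)\ge\beta:=1-2\eta$ for all $x$. It is \emph{Tsybakov} with parameters $A\ge1$ and $a>0$ if $\pr[\beta(x)\le b]\le(Ab)^a$ for all $b>0$.
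\end{definition}

Some assumption on $\D_x$ is needed. Without one, error $\eta+\eps$ is achievable under Massart noise~\cite{DGT19}, but error $\opt+\eps$ is hard for Statistical Query (SQ) algorithms and under cryptographic assumptions~\cite{CKMY20,DK22,DKMR22}. Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ20} showed that the assumption need not be parametric. They recover $\ws$ in polynomial time whenever $\D_x$ is isotropic and its two-dimensional projections have three properties: a density bounded below near the origin (anti-anti-concentration), a density bounded above, and controlled tails. Later algorithms use similar lists of conditions.

The first property has a statistical role: it forces different halfspaces to label the data differently. The others help to convert angle into error, but they also control the search for $\ws$. This leaves a basic question open.
\begin{quote}
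\emph{Which distributions allow efficient recovery of a noisy halfspace? Does computation require any structure beyond what statistics already requires?}
\end{quote}

\subsection{Our Results}

We show that, up to polynomial factors, no further structure is required. Our benchmark is the best estimator tailored to the instance. Let $\theta(u,v)$ denote the angle between $u$ and $v$.

\begin{definition}[Sample complexity of recovery]
For a pair $(\D_x,\eta(\cdot))$, let $N(\eps)$ be the least number of examples from which some estimator outputs, for every target $\ws$ and with probability at least $9/10$, a vector $\wh w$ with $\sin\theta(\wh w,\ws)\le\eps$. The estimator knows $\D_x$ and $\eta(\cdot)$, and its running time is unrestricted.
\end{definition}

\begin{theorem}[Identifiability Implies Efficient Recovery]\label{thm:main}
There is an algorithm with the following guarantee for every $\D_x$, every $\eta(\cdot)\le1/2$ and every $\ws$. Given $\eps\in(0,1/3]$, a number $N\ge N(\eps)$ and access to examples, it runs in time $\poly(d,N,\log(1/\eps))$ and, with probability at least $9/10$, outputs $\wh w$ with $\sin\theta(\wh w,\ws)=O(d^{3/2}\eps)$.
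\end{theorem}

The theorem assumes no density, moments, symmetry or tail bound, and the noise may be chosen with knowledge of $\ws$. For Massart noise, a variant reaches accuracy $O(d^{3/2}\eps/\beta)$ from $\widetilde O(d^{7/2}N/\beta^2)$ examples, where $N$ is the \emph{noiseless} sample complexity (Theorem~\ref{thm:massart} and Claim~\ref{clm:it}). Both results are governed by the following quantity.

\begin{definition}[Wedge mass]\label{def:wedge}
For a unit vector $u$, a subspace $V\perp u$ and $\rho\in(0,1]$, let
\[
W(u,V,\rho)=\{x:\ |\ip ux|<\rho\,\|\proj_V x\|\}\;.
\]
For a measure $\pi$ and $1\le k\le d-1$, let $\omega_k(\pi,\rho)$ be the infimum of $\pi(W(u,V,\rho))$ over all such $u$ and $V$ with $\dim V=k$.
\end{definition}

Thus $\omega_1$ measures the least disagreement between two halfspaces at angle about $2\rho$.

\begin{corollary}[Characterization of Efficient Recovery]\label{cor:char}
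For a sequence of marginals $\D_x$, one in each dimension $d\ge2$, the following are equivalent.
\begin{enumerate}
\item There is a constant $C$ such that $\omega_1(\D_x,\rho)\ge(\rho/d)^C$ for all $d$ and $\rho\in(0,1]$.
\item Every $\ws$ can be recovered to angle $\eps$ from $\poly(d/\eps)$ noiseless examples, in unlimited time.
\item Every $\ws$ can be recovered to angle $\eps$ under Massart noise in time $\poly(d/(\beta\eps))$.
\item For all fixed $A,a$, every $\ws$ can be recovered to angle $\eps$ under Tsybakov noise in time $\poly(d/\eps)$.
\end{enumerate}
\end{corollary}

Classification can be possible when recovery is not, so we also ask which \emph{lower bounds} on the marginal make classification tractable. Fix a distribution $\G$ and assume only that $\D_x\ge\G/2$. That is, an adversary chooses the distribution of half of the examples. We say that an algorithm \emph{$(\gamma,\eps)$-learns} if, with probability at least $2/3$, it outputs $h$ with
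\[
\pr_{x\sim\D_x}\big[h(x)\ne h_{\ws}(x)\text{ and }|\ip{\ws}{x}|\ge\gamma\|x\|\big]\le\eps\;.
\]
This implies error $\opt+2\eps$ whenever the points of margin below $\gamma$ have mass at most $\eps$. Define the \emph{ambiguity dimension} $k_\G(\rho)$ as the least $k$ with $\omega_k(\G,\rho)\ge2^{-k}$, or $d$ if there is no such $k$.

\begin{theorem}[Dichotomy for Semi-Random Marginals]\label{thm:semi}
Let $\G$ be any distribution on $\R^d$, and let the noise be Massart with rate $\eta$.
\begin{enumerate}
\item Let $\gamma\in(0,1]$ and $\rho=\beta\gamma/(640d^{3/2})$. Given $k_\G(\rho)$, an algorithm $(\gamma,\eps)$-learns under every $\D_x\ge\G/2$ in time $\poly(d/(\beta\eps))\cdot(2/\gamma)^{O(k_\G(\rho))}$.
\item Fix $\eta\in(0,1/2)$, and let $\rho\in(0,1]$ be such that $k_\G(\rho)$ exceeds a constant depending on $\eta$. For some $\D_x\ge\G/2$, every SQ algorithm that $(\rho/(2d),1/(8d))$-learns needs $2^{\Omega(\sqrt{k_\G(\rho)})}$ queries or tolerance $2^{-\Omega(\sqrt{k_\G(\rho)})}$.
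\end{enumerate}
\end{theorem}

Consequently, for constant $\eta\in(0,1/2)$ there are only two cases. If $k_\G(d^{-c})$ is polylogarithmic in $d$ for every $c$, then quasi-polynomial time suffices for all inverse-polynomial $\gamma$ and $\eps$. Otherwise no quasi-polynomial SQ algorithm achieves this.

Wedge masses are easy to bound from below, which gives polynomial-time algorithms in several new settings.

\begin{corollary}[Applications]\label{cor:apps}
Let $\sigma,b\in(0,1]$. Under Massart noise, or Tsybakov noise with fixed $A,a$, each task below can be solved in time polynomial in $d$, $1/\eps$ and the relevant parameters among $1/\beta$, $1/\sigma$, $1/b$, $U$, $1/R$.
\begin{enumerate}
\item \emph{Anti-anti-concentration alone.} Recover $\ws$ to angle $\eps$, when every two-dimensional projection of $\D_x$ dominates $1/U$ times Lebesgue measure on the centered disc of radius $R$.
\item \emph{Smoothed analysis.} Learn halfspaces with an arbitrary threshold to error $\opt+\eps$, when the example is $x_0+\sigma\zeta$. Here $x_0$ has any distribution on the unit ball and $\zeta$ is an independent standard multivariate Cauchy vector.
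\item \emph{Noisy generative models.} Learn $h_{\ws}$ to error $\opt+\eps$, when $x=x_0+\sigma g$. Here $g$ is an independent standard Gaussian, and $x_0$ has mean zero and Poincar\'e constant at most $1$. For instance, $x_0$ may be any centered $1$-Lipschitz image of a standard Gaussian.
\item \emph{One well-spread regressor.} Recover $\ws$ to angle $\eps$, when $\ws_1\ge b$ and $x=(x_1,x')$. Here $x'$ is arbitrary subject to $\|x'\|\le1$ and $\E[x'x'^{T}]\succeq\sigma^2I$, and given $x'$, the coordinate $x_1$ has density at least $1/U$ on $[-21/b,21/b]$.
\end{enumerate}
\end{corollary}

The heavy tails in item~2 matter. With a Gaussian perturbation, already the case $x_0=0$ has SQ complexity $d^{\Omega(\log(1/\eps))}$~\cite{DKKTZ22}. Item~4 is a quantitative form of Manski's identification conditions for binary choice~\cite{Man85}.

We do not know whether the factor $d^{3/2}$ can be removed. We also do not characterize classification under a single marginal that fails to identify the target: Theorem~\ref{thm:semi} concerns the family of all marginals above $\G/2$.

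\subsection{Technical Overview}

The analysis of~\cite{DKTZ20} looks at a thin band around the current hyperplane. Points of the band that are far from the true hyperplane pull toward $\ws$, and points close to it may pull away. Without a density upper bound, the second kind can carry almost all of the mass, and we lose control of the gradient. We instead use the band to cut an ellipsoid $\El$ that contains $\ws$.

Think of each example $x$ as the hyperplane $x^\perp$ in parameter space, and choose coordinates in which $\El$ is the unit ball. Our band consists of the examples whose hyperplanes pass within $1/\poly(d)$ of the center, and we rescale each of them to have a unit normal. Under Massart noise, \emph{any} band with enough examples yields a cut. If the labeled average of the normals is long, it is a cut. If it is short, then $\ws$ is close to most of these hyperplanes, and so lies in a thin slab. The algorithm therefore stops only when almost no hyperplane passes near the center. At that point a shrunken copy of $\El$ consists of statistically indistinguishable halfspaces. Hence whatever stops the algorithm also stops every estimator, at a polynomially smaller scale.

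When $\beta(x)$ may vanish, the slab is not available, because we do not know which examples are informative. We then use a much thinner band, of width $h$, around a \emph{random} point near the center. This randomness replaces anti-concentration: the band has expected mass $\poly(d)\cdot h$ under every marginal. The pull away from $\ws$ is of order $h^2$, while wedge mass forces a pull toward $\ws$ of order $h$.

Finally, the ellipsoid could keep shrinking in irrelevant directions, since margins can be arbitrarily small. We ignore examples along which $\El$ is already extremely thin. A pigeonhole argument over scales shows that enough of every wedge survives.

\subsection{Related and Prior Work}

\paragraph{Structured Marginals}
Efficient learning with Massart noise began with the uniform distribution on the sphere~\cite{ABHU15}. Polynomial time for log-concave marginals was obtained in~\cite{DKTZ20,ZSA20}. The closest predecessor of Theorem~\ref{thm:main} is the algorithm for Tsybakov noise in~\cite{DKKTZ20}. Its search needs no density upper bound, but it assumes isotropy, subexponential tails and a density lower bound on three-dimensional projections. General halfspaces under the Gaussian are treated in~\cite{DKKTZ22,DIKL26}, in quasi-polynomial time. Recent agnostic learners for general halfspaces under log-concave marginals~\cite{DKM26,Zhe26} approximate $\opt$ multiplicatively, which does not determine the target. Lower bounds on wedge mass also appear in the statistical analysis of Manski's maximum score estimator~\cite{MBR19}, which minimizes the empirical $0$-$1$ loss.

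\paragraph{Origins of the Techniques}
The inequality $\E[T(x)\,y\ip{\ws}{x}]\ge0$ for $T\ge0$ is the basis of the certificate framework of~\cite{DKTZ20b}. Bands around the current hypothesis are used in~\cite{DGT19,CKMY20,DKTZ20}, and random thin bands in~\cite{DKKTZ20}. Cohen~\cite{Coh97} combined the ellipsoid method with random classification noise. Our random probes and our choice of scale resemble the cutting-plane method of Lee and Valiant~\cite{LV16} for star-convex functions. The $0$-$1$ risk is monotone along rays from $\ws$, although it need not be star-convex. Our SQ lower bound follows~\cite{DK22} in embedding polynomial threshold functions as halfspaces, and uses the standard correlation argument of~\cite{BFJ94}.

\section{Preliminaries}

Throughout, $d\ge2$, and $\|\cdot\|$ is the Euclidean or operator norm. Running time counts real arithmetic operations, with square roots and singular value decompositions as polynomial-time primitives. The \emph{signal measure} is $\nu(S)=\E[\beta(x)\1\{x\in S\}]$. For every bounded $T$ and bounded $x$,
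\begin{equation}\label{eq:signal}
\E[T(x)\,y\ip{\ws}{x}]=\int T(x)\,|\ip{\ws}{x}|\,d\nu(x)\;.
\end{equation}
Our algorithms replace each nonzero $x$ by $x/\|x\|$. This preserves the target, the Massart rate and the masses of all wedges under $\D_x$ and $\nu$. In their analysis we therefore assume $\|x\|\in\{0,1\}$.

It is immediate from Definition~\ref{def:wedge} that
\begin{equation}\label{eq:agree}
h_{u+v}(x)=h_u(x)\qquad\text{if } v\in V,\ \|v\|<\rho\text{ and }x\notin W(u,V,\rho)\;.
\end{equation}

\begin{claim}\label{clm:it}
If $\eps\le1/3$ and $N\ge N(\eps)$, then $\omega_1(\nu,3\eps)\ge1/(2N)$.
\end{claim}
\begin{proof}
Let $\rho=3\eps$, and suppose that $\nu(W(u,\mathrm{span}(v),\rho))<1/(2N)$ for some orthonormal $u,v$. Consider the targets $w_\pm$ proportional to $u\pm\rho v/2$. By~\eqref{eq:agree}, their labeled distributions are within total variation distance $1/(2N)$. The laws of $N(\eps)$ examples are thus within distance $1/2$. But $\sin\theta$ is a metric on lines, and $\sin\theta(w_+,w_-)=\rho/(1+\rho^2/4)>2\eps$. A successful estimator would therefore distinguish the two laws with advantage $4/5$, a contradiction.
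\end{proof}

For invertible $M$, let $\El(c,M)=\{c+Mz:\|z\|\le1\}$. We call this ellipsoid \emph{tame} if $\|c\|\le2$ and $\|M\|\le8d$. We use the standard shallow-cut update.

\begin{fact}[{\cite[Chapter 3]{GLS88}}]\label{fact:ell}
Let $e$ be a unit vector. The set $\{c+Mz:\|z\|\le1,\ \ip ez\ge-1/(2d)\}$ is contained in $\El(c',M')$, where
\[
c'=c+\frac{Me}{2(d+1)},\qquad M'=M\Big(\frac{d+1/2}{d+1}\,ee^T+\sqrt{\frac{d^2-1/4}{d^2-1}}\,(I-ee^T)\Big)\;.
\]
Moreover, $|\det M'|\le\exp(-1/(8(d+1)))\,|\det M|$.
\end{fact}

A unit vector $e$ is a \emph{$\kappa$-cut} for $\El(c,M)$ if $\ip{e}{M^{-1}(w-c)}\ge-1/(2d)$ for every $w$ in the ball $\mathbb B(\ws,\kappa)$ of radius $\kappa$ around $\ws$.

\begin{fact}\label{fact:ball}
A one-dimensional marginal of the uniform distribution on the unit ball of $\R^m$ has density $C_m(1-s^2)^{(m-1)/2}$ on $[-1,1]$, where $1/2\le C_m\le\sqrt m$.
\end{fact}

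\section{Main Structural Result: Bands Give Cuts}\label{sec:struct}

Fix $\rho,\mu\in(0,1]$ and set
\begin{equation}\label{eq:r}
q=\frac{\rho\mu}{48\sqrt d},\qquad J=\lceil4/\mu\rceil,\qquad r=q^J\;.
\end{equation}
Our running times depend on $r$ only through $\log(1/r)=O(\mu^{-1}\log(d/(\rho\mu)))$. We first show that the mass of wedges cannot come entirely from points with a negligible projection on $V$.

\begin{lemma}\label{lem:trans}
Let $\pi$ be a measure of total mass at most $1$ on $\{x:\|x\|\in\{0,1\}\}$, with $\omega_k(\pi,\rho)\ge\mu$. For every unit vector $u$ and every $k$-dimensional $V\perp u$,
\[
\pi\big\{x:\ |\ip ux|\le2\rho\|\proj_Vx\|\ \text{ and }\ \|\proj_Vx\|\ge r/\rho\big\}\ge\mu/2\;.
\]
\end{lemma}
\begin{proof}
For some $b\in\{1,q,\dots,q^{J-1}\}$, the points with $qb\le\|\proj_Vx\|<b$ have mass at most $\mu/4$. Note that $b\ge r/\rho$. Let $g$ be uniform in the unit ball of $V^\perp$, and let $u'=u+(\rho b/2)g$. Then $u'\perp V$ and $1/2\le\|u'\|\le3/2$. Hence, for every $g$, the set
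\[
S_g=\{x:\ |\ip{u'}{x}|<(3/2)\rho\|\proj_Vx\|\}
\]
contains a wedge and has mass at least $\mu$. It does not contain $0$.

Let $x$ be a unit vector with $\|\proj_Vx\|<qb$, so that $\|\proj_{V^\perp}x\|\ge1/2$. The event $x\in S_g$ confines $\ip gx$ to an interval of length $6q/\rho$. By Fact~\ref{fact:ball}, it has probability at most $12q\sqrt d/\rho=\mu/4$. So for some $g$, the points of $S_g$ with $\|\proj_Vx\|\ge b$ have mass at least $\mu/2$. Each of them satisfies $|\ip ux|\le(3/2)\rho\|\proj_Vx\|+\rho b/2\le2\rho\|\proj_Vx\|$.
\end{proof}

Given $\El=\El(c,M)$, we call $x$ \emph{active} if $\|M^Tx\|\ge r$. For active $x$, define
\[
\xi_x=\frac{M^Tx}{\|M^Tx\|},\qquad \ell_x(z)=\frac{\ip{c+Mz}{x}}{\|M^Tx\|}=\ell_x(0)+\ip{\xi_x}{z}\;.
\]
The \emph{band} of width $h$ at $z$ is $B(z,h)=\{x\text{ active}:|\ell_x(z)|\le h\}$. Write $\zs=M^{-1}(\ws-c)$. For active $x$ and $w=c+Mz$, we have
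\begin{equation}\label{eq:robust}
|\ip{\xi_x}{z-\zs}|=|\ip{x}{w-\ws}|/\|M^Tx\|\le\|w-\ws\|/r\;.
\end{equation}

\subsection{Warm-up: Massart noise}\label{ssec:warm}

In this subsection the noise is Massart, and $\lambda=\beta/(32d^{3/2})$. Let $\mathcal A$ be the class of sets defined by at most three strict or non-strict polynomial inequalities of degree at most two. Its VC dimension is $O(d^2)$. Let $\Gamma=C(d^2\log n+\log(1/\delta))$ for a large absolute constant $C$.

\begin{claim}\label{clm:vc}
With probability at least $1-\delta$ over $n\ge2$ examples $(x_i,y_i)$, every $S\in\mathcal A$ satisfies the following, where $n_S=|\{i:x_i\in S\}|$:
\begin{equation}\label{eq:vc}
\sum_{i:\,x_i\in S}y_ih_{\ws}(x_i)\ge\frac\beta2n_S-\frac\Gamma\beta
\qquad\text{and}\qquad
\D_x(S)\le\frac{2n_S+\Gamma}{n}\;.
\end{equation}
\end{claim}
\begin{proof}
The second inequality follows from the relative deviation bound for VC classes~\cite[Theorem 5.1]{BBL05}. For the first, condition on the $x_i$. The signs $y_ih_{\ws}(x_i)$ are independent and have mean at least $\beta$. By Hoeffding's inequality, a fixed sum falls below $\beta n_S-\sqrt{2n_S\Gamma}$ with probability at most $\exp(-\Gamma)$. By Sauer's lemma there are $n^{O(d^2)}$ distinct sums. Finally, $\sqrt{2n_S\Gamma}\le\beta n_S/2+\Gamma/\beta$.
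\end{proof}

\begin{lemma}[A populated band gives a cut]\label{lem:cut}
Assume~\eqref{eq:vc} and $\ws\in\El$. If $B(0,\lambda)$ contains at least $2\Gamma/(\beta\lambda)$ of the examples, then a $\lambda r$-cut for $\El$ can be computed in time $\poly(n,d)$.
\end{lemma}
\begin{proof}
Let $\wh\E$ denote the average over the examples in the band. On the band, $|\ell_x(\zs)|\le2$ and $y\,\ell_x(\zs)=y\,h_{\ws}(x)|\ell_x(\zs)|$. For each $t\ge0$, the set $\{x\in B(0,\lambda):|\ell_x(\zs)|>t\}$ belongs to $\mathcal A$. Integrating the first inequality of~\eqref{eq:vc} over $t\in[0,2]$ gives
\[
\wh\E[y\,\ell_x(\zs)]\ge(\beta/2)\,\wh\E|\ell_x(\zs)|-\lambda\;.
\]
Let $g=\wh\E[y\,\xi_x]$. Since $|\ell_x(0)|\le\lambda$ on the band,
\begin{equation}\label{eq:l1}
\ip{g}{\zs}\ge(\beta/2)\,\wh\E|\ip{\xi_x}{\zs}|-5\lambda/2\;.
\end{equation}

Let $s$ be uniform in a $4$-wise independent family of $\poly(d)$ vectors in $\{\pm1\}^d$. For a unit vector $\xi$, the variable $\ip s\xi$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality gives $\E_s|\ip s\xi|\ge1/\sqrt3$. By enumeration we find $s$ with $\wh\E|\ip{s}{\xi_x}|\ge1/2$. Put $m=\wh\E[\sgn(\ip{s}{\xi_x})\,\xi_x]$. Then $\ip ms\ge1/2$, so $\|m\|\ge1/(2\sqrt d)$. Also $|\ip{m}{\zs}|\le\wh\E|\ip{\xi_x}{\zs}|$.

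Let $p$ be the longer of the two vectors $g\pm(\beta/2)m$. Then $\|p\|\ge\beta/(4\sqrt d)$, and~\eqref{eq:l1} gives $\ip{p}{\zs}\ge-5\lambda/2$. If $c+Mz\in\mathbb B(\ws,\lambda r)$, then~\eqref{eq:robust} gives $|\ip{p}{z-\zs}|\le3\lambda/2$. Therefore
\[
\ip{p/\|p\|}{z}\ge-16\lambda\sqrt d/\beta=-1/(2d)\;.\qedhere
\]
\end{proof}

Let $u=c/\|c\|$, or any unit vector if $c=0$, and let $P=I-uu^T$. Write $\sigma_k(\cdot)$ for the $k$-th largest singular value.

\begin{lemma}[A light band forces a thin ellipsoid]\label{lem:thin}
If $\El$ is tame, $\omega_k(\D_x,\rho)\ge\mu$ and $\D_x(B(0,\lambda))<\mu/2$, then $\sigma_k(PM)\le5\rho/\lambda$.
\end{lemma}
\begin{proof}
Suppose not, and let $V\perp u$ be spanned by the top $k$ left singular vectors of $PM$. Let $x$ belong to the set in Lemma~\ref{lem:trans}. We have $M^Tx=(PM)^Tx+\ip uxM^Tu$ and $\|M\|\le8d\le1/(4\lambda)$. Hence
\[
\|M^Tx\|\ge\Big(\frac{5\rho}{\lambda}-\frac{2\rho}{4\lambda}\Big)\|\proj_Vx\|\ge\frac{4\rho}{\lambda}\|\proj_Vx\|\ge r\;.
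\]
Moreover, $|\ip cx|\le2|\ip ux|\le4\rho\|\proj_Vx\|\le\lambda\|M^Tx\|$. So $x\in B(0,\lambda)$, and this band has mass at least $\mu/2$, a contradiction.
\end{proof}

\subsection{Main structural result: Arbitrary noise rates}\label{ssec:general}

We now assume only that $\eta(x)\le1/2$. Set
\[
\lambda_0=\frac{1}{32d^{3/2}},\quad L=\frac{12\rho}{\lambda_0},\quad \psi=\frac{\mu}{80\sqrt d},\quad h=\frac{\psi}{144d^{5/2}},\quad \tau=\frac{h\psi}{4}\;.
\]
A \emph{probe} is a point $z_1$ with $\|z_1\|\le1/(4d)$. For a probe, define
\[
g(z_1)=\E[y\,\xi_x\1\{x\in B(z_1,h)\}],\qquad p(z_1)=\D_x(B(z_1,h)),\qquad \Delta(z_1)=\|g(z_1)\|-8dh\,p(z_1)\;.
\]
We call $\El$ \emph{accurate} if $\sin\theta(c+Mz_0,\ws)\le L$ with probability at least $19/20$, where $z_0$ is uniform in the centered ball of radius $\lambda_0$.

\begin{lemma}[Random thin bands give cuts]\label{lem:probe}
Let $\El$ be tame and contain $\mathbb B(\ws,hr)$.
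\begin{enumerate}
\item Let $z_1$ be a probe, and let $\wh g$ and $\wh p$ be within $\tau/(32d)$ of $g(z_1)$ and $p(z_1)$. If $\|\wh g\|-8dh\wh p\ge\tau/2$ and $\wh p\ge0$, then $\wh g/\|\wh g\|$ is an $hr$-cut.
\item If $\omega_1(\nu,\rho)\ge\mu$ and $\El$ is not accurate, then a uniformly random probe has $\Delta(z_1)\ge\tau$ with probability at least $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I(z_1)=\int_{B(z_1,h)}|\ell_x(\zs)|\,d\nu\ge0$. Since $\ip{\xi_x}{\zs-z_1}=\ell_x(\zs)-\ell_x(z_1)$, Equation~\eqref{eq:signal} gives
\begin{equation}\label{eq:pull}
\ip{g(z_1)}{\zs-z_1}\ge I(z_1)-h\,p(z_1)\;.
\end{equation}

For the first part, let $c+Mz\in\mathbb B(\ws,hr)$. By~\eqref{eq:robust} and~\eqref{eq:pull}, we have $\ip{g(z_1)}{z-z_1}\ge-2h\,p(z_1)$. Since $\|z-z_1\|\le2$,
\[
\ip{\wh g}{z-z_1}\ge-2h\wh p-\frac{\tau}{8d}\ge-\frac{\|\wh g\|}{4d}\;.
\]
As $\|z_1\|\le1/(4d)$, we obtain $\ip{\wh g}{z}\ge-\|\wh g\|/(2d)$.

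For the second part, we first show that
\begin{equation}\label{eq:psi}
\int_{B(0,3\lambda_0)}|\ell_x(\zs)|\,d\nu\ge\psi\;.
\end{equation}
Let $\|z_0\|\le\lambda_0$ be such that $w_0=c+Mz_0$ is nonzero and $\theta=\theta(w_0,\ws)$ has $\sin\theta>L$. Tameness gives $\|w_0\|\le3$. Let $u=w_0/\|w_0\|$ and write $\ws=u\cos\theta+v\sin\theta$, with $v\perp u$ a unit vector. By Lemma~\ref{lem:trans}, there is a set of $\nu$-mass at least $\mu/2$ on which $|\ip ux|\le2\rho|\ip vx|$ and $|\ip vx|\ge r/\rho$. On this set,
\[
|\ip{\ws}{x}|\ge(L/2)|\ip vx|\qquad\text{and}\qquad|\ip{w_0}{x}|\le6\rho|\ip vx|\le\lambda_0|\ip{\ws}{x}|\;.
\]
These points are active, because $2\|M^Tx\|\ge|\ip{\ws-w_0}{x}|\ge(1-\lambda_0)Lr/(2\rho)\ge2r$. They satisfy $|\ell_x(z_0)|\le\lambda_0|\ell_x(\zs)|$. Since $\ell_x$ is $1$-Lipschitz, this gives $|\ell_x(\zs)|\le(1+\lambda_0)/(1-\lambda_0)\le2$, and then $|\ell_x(0)|\le3\lambda_0$. We have shown that
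\[
\nu\{x\in B(0,3\lambda_0):\ |\ell_x(z_0)|\le\lambda_0|\ell_x(\zs)|\}\ge\mu/2\;.
\]
Because $\El$ is not accurate, this holds for at least a $1/20$ fraction of the points $z_0$. On the other hand, for fixed $x$, Fact~\ref{fact:ball} gives
\[
\pr_{z_0}\big[|\ell_x(z_0)|\le\lambda_0|\ell_x(\zs)|\big]\le2\sqrt d\,|\ell_x(\zs)|\;.
\]
Averaging over $z_0$ proves~\eqref{eq:psi}.

Now let $z_1$ be a uniform probe. By Fact~\ref{fact:ball}, the density of $\ip{\xi_x}{z_1}$ is at most $4d^{3/2}$ everywhere. On $[-4\lambda_0,4\lambda_0]$ it is at least $2d(1-1/(4d))^{d}\ge1$. So every $x$ lies in $B(z_1,h)$ with probability at most $8d^{3/2}h$. Since $h\le\lambda_0$, every $x\in B(0,3\lambda_0)$ does so with probability at least $2h$. Hence $\E[p(z_1)]\le8d^{3/2}h$ and $\E[I(z_1)]\ge2h\psi$. By~\eqref{eq:pull}, $\|g(z_1)\|\ge(I(z_1)-h\,p(z_1))/2$. Therefore
\[
\E[\Delta(z_1)]\ge h\psi-9dh\cdot8d^{3/2}h=h\psi/2=2\tau\;.
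\]
Since $\Delta\le1$, it follows that $\pr[\Delta(z_1)\ge\tau]\ge\tau$.
\end{proof}

\section{Main Algorithmic Result: Proof of Theorem~\ref{thm:main}}\label{sec:alg}

We prove the following two statements. Theorem~\ref{thm:main} follows from the first one and Claim~\ref{clm:it}, with $\rho=3\eps$ and $\mu=1/(2N)$.

\begin{theorem}\label{thm:general}
Suppose that $\eta(\cdot)\le1/2$ and $\omega_1(\nu,\rho)\ge\mu$. Given $\rho$ and $\mu$, an algorithm runs in time $\poly(d,1/\mu,\log(1/\rho))$ and, with probability at least $9/10$, outputs $\wh w$ with $\sin\theta(\wh w,\ws)\le384\,d^{3/2}\rho$.
\end{theorem}

\begin{theorem}\label{thm:massart}
Suppose that the noise is Massart. Given $k,\rho,\mu,\beta,\delta$, an algorithm draws $n=\widetilde O(d^{7/2}\log(1/\delta)/(\beta^2\mu))$ examples and runs in time $\poly(n,\log(1/\rho))$. It outputs a subspace $H$ of dimension at most $k$ and a number $s$. With probability at least $1-\delta$:
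\begin{enumerate}
\item $\mathrm{dist}(\ws,H)\le s$, whatever the marginal is;
\item if $\omega_k(\D_x,\rho)\ge\mu$, then $s\le160\,d^{3/2}\rho/\beta$.
\end{enumerate}
\end{theorem}

By the first item, the second algorithm certifies its own accuracy, so its assumption on the marginal need not be trusted. Both algorithms use the same outer loop, with different subroutines \textsc{Cut}.

\begin{algorithm}[H]
\caption{\textsc{Localize}$(\textsc{Cut},\kappa)$}\label{alg:loc}
\begin{algorithmic}[1]
\State $c\gets0$, \ $M\gets2I$, \ $T\gets\lfloor8d(d+1)\ln(2/\kappa)\rfloor+1$.
\For{$t=1,\dots,T$}
\If{$\|c\|>2$} $e\gets-M^Tc/\|M^Tc\|$.
\ElsIf{$\|M\|>8d$} $e\gets$ a top right singular vector of $M$.
\Else\ $e\gets\textsc{Cut}(c,M)$.
\EndIf
\If{$e=\bot$} \Return $\El(c,M)$.
\EndIf
\State Update $(c,M)$ using $e$, as in Fact~\ref{fact:ell}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loop}
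Let $0<\kappa\le1$. Suppose that each call to \textsc{Cut} on an ellipsoid containing $\mathbb B(\ws,\kappa)$ returns $\bot$ or a $\kappa$-cut. Then Algorithm~\ref{alg:loc} returns a tame ellipsoid containing $\mathbb B(\ws,\kappa)$, on which \textsc{Cut} returned $\bot$.
\end{lemma}
\begin{proof}
Let $w=c+Mz\in\mathbb B(\ws,\kappa)$, so that $\|w\|\le2$. If $\|c\|>2$, then $\ip{-M^Tc}{z}=\ip{c}{c-w}\ge0$. If $\|c\|\le2$ and $\|M\|>8d$, then $|\ip ez|\le\|Mz\|/\|M\|\le4/(8d)$. So every update uses a $\kappa$-cut, and by induction the ball stays inside the ellipsoid. After $t$ updates, comparing volumes gives $(\kappa/2)^d\le\exp(-t/(8(d+1)))$. Thus $t<T$, and the algorithm returns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use the parameters of Section~\ref{ssec:general} and $\kappa=hr$. The subroutine \textsc{Cut} draws $K=\lceil\tau^{-1}\ln(40T)\rceil$ independent uniform probes. For each probe, it computes empirical averages $\wh g$ and $\wh p$ from fresh examples. It returns $\wh g/\|\wh g\|$ for the first probe with $\|\wh g\|-8dh\wh p\ge\tau/2$, and $\bot$ if there is none. When Algorithm~\ref{alg:loc} returns, we draw $z_0$ uniformly from the centered ball of radius $\lambda_0$ and output $c+Mz_0$, normalized.

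By Hoeffding's inequality, $\poly(d,1/\tau,\log(TK))$ examples per probe make all estimates accurate within $\tau/(32d)$, except with probability $1/40$. In that case the first part of Lemma~\ref{lem:probe} shows that Lemma~\ref{lem:loop} applies. Also, since $8dh\le1$, every probe with $\Delta\ge\tau$ passes the test.

By the second part of Lemma~\ref{lem:probe}, a call on an ellipsoid that contains $\mathbb B(\ws,\kappa)$ and is not accurate misses all such probes with probability at most $(1-\tau)^K\le1/(40T)$. Hence the returned ellipsoid is accurate, except with total probability $1/20$. The last draw fails with probability at most $1/20$, and $L=384\,d^{3/2}\rho$. The running time follows from~\eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Use the parameters of Section~\ref{ssec:warm} and $\kappa=\lambda r$. Draw one sample of size $n>10\Gamma/(\beta\lambda\mu)$, and assume~\eqref{eq:vc}. The subroutine \textsc{Cut} applies Lemma~\ref{lem:cut} if $B(0,\lambda)$ contains at least $2\Gamma/(\beta\lambda)$ examples, and returns $\bot$ otherwise. By Lemma~\ref{lem:loop}, we obtain a tame ellipsoid that contains $\ws$. By~\eqref{eq:vc}, its band satisfies
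\[
\D_x(B(0,\lambda))\le5\Gamma/(\beta\lambda n)<\mu/2\;.
\]
Let $H$ be spanned by $u$ and the top $k-1$ left singular vectors of $PM$, and let $s=\sigma_k(PM)$. Since $\ws=c+M\zs$ and $\|\zs\|\le1$, we have $\|\proj_{H^\perp}\ws\|=\|\proj_{H^\perp}PM\zs\|\le s$. The second item is Lemma~\ref{lem:thin}.
\end{proof}

The next lemma passes from $\D_x$ to $\nu$ and determines the sign of $\wh w$.

\begin{lemma}\label{lem:poly}
Suppose that $\omega_1(\D_x,\rho)\ge(\rho/K)^C$ for all $\rho\in(0,1]$, where $C$ is a constant. Then $\ws$ can be recovered to angle $\eps$ in time $\poly(dK/(\beta\eps))$ under Massart noise, and in time $\poly(dK/\eps)$ under Tsybakov noise with fixed $A,a$.
\end{lemma}
\begin{proof}
Let $S$ be a set with $\D_x(S)\ge m$. Under Massart noise, $\nu(S)\ge\beta m$. Under Tsybakov noise, discarding the points with $\beta(x)\le(m/2)^{1/a}/A$ gives $\nu(S)\ge(m/2)^{1+1/a}/A$. So Theorem~\ref{thm:general} yields, in polynomial time, a unit vector $\wh w$ within any desired inverse-polynomial distance of $\ws$ or $-\ws$. The confidence can be raised by repeating and choosing an output whose line is close to a majority of the others.

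To find the sign, let $v$ be uniform in the unit ball of $(\ws)^\perp$. The set $\{x:|\ip vx|<|\ip{\ws}{x}|\}$ contains a wedge, so it has $\nu$-mass at least $\omega_1(\nu,1)$. A fixed $x$ belongs to it with probability at most $4\sqrt d\,|\ip{\ws}{x}|$. This follows from Fact~\ref{fact:ball} when $|\ip{\ws}{x}|\le1/2$, and is trivial otherwise. By~\eqref{eq:signal},
\[
\E[y\ip{\ws}{x}]\ge\omega_1(\nu,1)/(4\sqrt d)\;.
\]
Take $\wh w$ within half of this distance of $\pm\ws$. An empirical estimate of $\E[y\ip{\wh w}{x}]$ then reveals the sign.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
By Lemma~\ref{lem:poly}, item 1 implies items 3 and 4. Each of these implies item 2, because both noise models include noiseless labels. By Claim~\ref{clm:it} with $\nu=\D_x$, item 2 implies item 1.
\end{proof}

\section{Semi-Random Marginals: Proof of Theorem~\ref{thm:semi}}

\subsection{The algorithm}

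Let $k=k_\G(\rho)$. If $k=d$, take $H=\R^d$. Otherwise $\omega_k(\D_x,\rho)\ge2^{-k-1}$, and Theorem~\ref{thm:massart} gives a subspace $H$ of dimension at most $k$ with $\mathrm{dist}(\ws,H)\le\gamma/4$. A grid gives a $(\gamma/5)$-net $\Lambda$ of the unit ball of $H$, of size $O(1/\gamma)^k$. Some $w_0\in\Lambda$ satisfies $\|w_0-\ws\|<\gamma/2$.

For $w,w'\in\Lambda$, let $S(w,w')=\{x:\ip wx\ge\gamma/2,\ \ip{w'}{x}\le-\gamma/2\}$. Estimate each $\E[y\1\{x\in S(w,w')\}]$ with error less than $t=\beta\eps/(4|\Lambda|)$. Discard $w$ if the estimate is at most $-t$, and discard $w'$ if it is at least $t$. Output $h(x)=h_w(x)$, where $w$ is the first survivor with $|\ip wx|\ge\gamma/2$. If there is no such survivor, set $h(x)=1$.

The target equals $1$ on $S(w_0,w)$ and $-1$ on $S(w,w_0)$, so $w_0$ survives. For the same reason, both sets have mass at most $2t/\beta$ whenever $w$ survives. If $|\ip{\ws}{x}|\ge\gamma$, then $|\ip{w_0}{x}|\ge\gamma/2$ and $h_{w_0}(x)=h_{\ws}(x)$. So $h$ errs on such a point only inside one of these sets. Their total mass is at most $4t|\Lambda|/\beta=\eps$. The running time is polynomial in $d$, $1/\beta$, $1/\eps$ and $(2/\gamma)^k$. \qed

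\subsection{The lower bound}

An SQ algorithm with tolerance $t$ may ask for the expectation of any function $F(x,y)\in[-1,1]$, and receives it within $\pm t$. Let $k=k_\G(\rho)-1$. There is a wedge $W(u,V,\rho)$ with $\dim V=k$ and $\G$-mass less than $2^{-k}$. We place a hard instance in $V$, where $\G$ gives almost no information.

\paragraph{The marginal and the targets.}
Let $m$ be the largest even integer with $m^2\le k$. For $z\in\{\pm1\}^m$, let $\phi(z)=(1,(z_iz_j)_{i<j})$, embedded isometrically in $V$. Let $\D_x$ be the equal mixture of $\G$ and the law of $\phi(z)$ for uniform $z$.

For $s\in\{\pm1\}^m$, let $v_s=(m-2,(2s_is_j)_{i<j})$, so that $\ip{v_s}{\phi(z)}=\ip sz^2-2$. The target $w_s$ is the unit vector proportional to $u+(\rho/2)v_s/\|v_s\|$. It labels $\phi(z)$ negatively exactly when $\ip sz=0$. Since $\ip sz$ is even, $|\ip{v_s}{\phi(z)}|\ge2$. Also $\|v_s\|\le\sqrt3m$ and $\|\phi(z)\|\le m$. Hence every $\phi(z)$ has normalized margin at least $\rho/(2m^2)\ge\rho/(2d)$.

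\paragraph{The noise.}
For even $j$, let
\[
g(j)=\frac2\pi\int_{\eta/4}^{\pi/2-\eta/4}\cos(\alpha j)\,d\alpha\;.
\]
The same expression with limits $0$ and $\pi/2$ equals $\1\{j=0\}$. So $|g(j)-\1\{j=0\}|\le\eta/2$, and clearly $|g|\le1$. Write $g_s(z)=g(\ip sz)$. We label the $\G$-component without noise, and label $\phi(z)$ so that
\[
\E[y\mid z]=(1-\eta)(1-2g_s(z))\;.
\]
Then $h_{w_s}(\phi(z))\,\E[y\mid z]\in[1-2\eta,1]$. The resulting mixture $\D_s$ therefore has Massart noise with rate $\eta$.

\paragraph{Correlations.}
By Hoeffding's inequality and a union bound, there is a set $\mathcal S$ of $\lfloor\exp(m/16)\rfloor$ sign vectors, any two of which agree on between $m/4$ and $3m/4$ coordinates. Suppose that distinct $s,s'\in\mathcal S$ agree on $l$ coordinates. Put $C_\pm=\cos(\alpha\pm\alpha')$. By independence of the coordinates of $z$,
\[
\E_z[\cos(\alpha\ip sz)\cos(\alpha'\ip{s'}{z})]=\tfrac12\big(C_+^{l}C_-^{m-l}+C_-^{l}C_+^{m-l}\big)\;.
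\]
In the range of integration, $|C_+C_-|=|\cos2\alpha+\cos2\alpha'|/2\le\cos(\eta/2)\le\exp(-\eta^2/8)$. Hence $|\E[g_sg_{s'}]|\le\chi:=\exp(-\eta^2m/32)$.

Let $f:\{\pm1\}^m\to[-1,1]$, and suppose that $n$ elements $s\in\mathcal S$ have $|\E[fg_s]|>\sqrt{2\chi}$. Applying the Cauchy--Schwarz inequality to the signed sum of these $g_s$ gives $2\chi n^2\le n+\chi n^2$. Thus
\begin{equation}\label{eq:few}
\big|\{s\in\mathcal S:\ |\E[fg_s]|>\sqrt{2\chi}\}\big|\le1/\chi\;.
\end{equation}

\paragraph{The oracle.}
Let $\D_0$ have marginal $\D_x$, with labels $h_u(x)$ on the $\G$-component and $\E[y\mid z]=1-\eta$ on the other component. Write a query as $F=F_0(x)+yF_1(x)$, with $|F_1|\le1$. By~\eqref{eq:agree}, its expectations under $\D_s$ and $\D_0$ differ by at most $2^{-k}+|\E[F_1(\phi(z))g_s(z)]|$. Suppose that the tolerance is at least $2^{-k}+\sqrt{2\chi}$, which is $2^{-\Omega(\sqrt k)}$. By~\eqref{eq:few}, the expectation under $\D_0$ is then a legal answer for all but $1/\chi$ targets. The oracle gives this answer whenever it is legal.

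Fix the random bits of an algorithm that makes $Q$ queries, and let $h$ be its output when all answers come from $\D_0$. If $h$ meets the learning guarantee for $w_s$, then $\1\{h(\phi(z))=-1\}$ differs from $\1\{\ip sz=0\}$ with probability at most $1/(4d)$. Since $\pr[\ip sz=0]\ge1/\sqrt{2m}$ and $g(0)\ge3/4$,
\[
\E[\1\{h(\phi(z))=-1\}\,g_s(z)]\ge\frac{3}{4\sqrt{2m}}-\frac1{4d}\ge\frac{1}{4\sqrt m}>\sqrt{2\chi}
\]
for $k$ large in terms of $\eta$. By~\eqref{eq:few}, this happens for at most $1/\chi$ targets. For uniform $s\in\mathcal S$, the algorithm therefore succeeds with probability at most $(Q+1)/(\chi|\mathcal S|)$. Since $\chi|\mathcal S|=2^{\Omega(\sqrt k)}$, the proof is complete. \qed

\appendix

\section{Proof of Corollary~\ref{cor:apps}}

For items 1--3 we bound $\omega_1(\D_x,\rho)$ and apply Lemma~\ref{lem:poly}. For items 2 and 3 we also bound the disagreement with the target, and hence the excess error, in terms of the angle. In this appendix the examples are not normalized, and $u,v$ are orthonormal.

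\subsection{Anti-anti-concentration}

Inside the disc of radius $R$, a wedge has area $2R^2\arctan\rho\ge R^2\rho$. Hence $\omega_1(\D_x,\rho)\ge R^2\rho/U$.

\subsection{Cauchy perturbations}

Lift the example to $x=(1,x_0+\sigma\zeta)$, so that the target becomes origin-centered. We may write $\zeta=g/g_0$, where $(g_0,g)$ is a standard Gaussian. Wedges are invariant under multiplication by nonzero scalars, and so are disagreement regions up to null sets. We may therefore replace $x$ by $(g_0,g_0x_0+\sigma g)$.

Given $x_0$, this vector is a centered Gaussian whose covariance has eigenvalues in $[\sigma^2/3,3]$. The same holds for the covariance $\Sigma$ of any two-dimensional projection. The angular density of that projection in the unit direction $e$ is
\[
\frac{1}{2\pi\sqrt{\det\Sigma}\;e^T\Sigma^{-1}e}\in\Big[\frac{\sigma}{6\pi},\frac{3}{2\pi\sigma}\Big]\;.
\]
A wedge has total angle $4\arctan\rho\ge\pi\rho$, so $\omega_1(\D_x,\rho)\ge\sigma\rho/6$. Two halfspaces at angle $\theta$ disagree with probability at most $\theta/\sigma$.

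\subsection{Noisy generative models}

The assumption is that $\mathbf{Var}[F(x_0)]\le\E\|\nabla F(x_0)\|^2$ for smooth $F$. Let $X=\ip{u}{x_0}$, so that $\E X=0$ and $\E X^2\le1$. We claim that $\pr[|X|\le\sigma]\ge\sigma^4/256$.

If this probability is below $1/2$, then, replacing $u$ by $-u$ if necessary, $\pr[X>\sigma]\ge1/4$. The negative part of $X$ then has mean at least $\sigma/4$. By the Cauchy--Schwarz inequality, $\pr[X<0]\ge\sigma^2/16$. Let $F$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\sigma,\infty)$, with $|F'|\le2/\sigma$. The claim follows from
\[
\sigma^2/64\le\pr[X>\sigma]\,\pr[X<0]\le\mathbf{Var}[F(X)]\le(4/\sigma^2)\,\pr[|X|\le\sigma]\;.
\]

Given $x_0$ with $|X|\le\sigma$, the events $|\ip ux|<\rho\sigma/2$ and $|\ip vx|\ge\sigma/2$ are independent. Their probabilities are at least $\rho/8$ and $1/2$. So $\omega_1(\D_x,\rho)\ge\sigma^4\rho/4096$. Finally, if $\|w-\ws\|\le\theta$, then for every $t>0$,
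\[
\pr[h_w(x)\ne h_{\ws}(x)]\le\pr[|\ip{\ws}{x}|\le t]+\pr[|\ip{w-\ws}{x}|\ge t]\le t/\sigma+2\theta^2/t^2\;.
\]
This is at most $\eps$ for $t=\sigma\eps/2$ and $\theta=t\sqrt\eps/2$.

\subsection{One well-spread regressor}

Here $x'$ may be discrete, so some wedges may be empty. We avoid them by using the constraint $\ws_1\ge b$. Let $\rho\le b/6$, and add one case to Algorithm~\ref{alg:loc} before the call to \textsc{Cut}: if $c_1-\|M^Te_1\|/(2d)<b/2$, take $e=M^Te_1/\|M^Te_1\|$. This is a $\kappa$-cut, because every $w\in\mathbb B(\ws,\kappa)$ has $w_1\ge b/2$.

Whenever \textsc{Cut} is called, every point $w_0$ in the proof of Lemma~\ref{lem:probe} now has first coordinate at least $b/2$ and norm at most $3$. So Lemma~\ref{lem:trans} is applied only with $u_1\ge b/6$. Its proof then uses only wedges around unit vectors with first coordinate at least $(b/6-\rho/2)/(3/2)\ge b/20$. It suffices to bound the mass of these wedges.

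Let $u_1\ge b/20$. Given $x'$, let $s_0$ be the value of $x_1$ at which $\ip ux=0$. Then $|s_0|\le20/b$. Write $v-(v_1/u_1)u=(0,v')$, and note that $\|v'\|\ge1$. At $x_1=s_0$ we have $\ip vx=\ip{v'}{x'}$. The assumptions on $x'$ give $|\ip{v'}{x'}|\ge\sigma/2$ with probability at least $\sigma^2/2$. In that case, $|x_1-s_0|<\rho\sigma/4$ implies $|\ip ux|<\rho\sigma/4\le\rho|\ip vx|$. The wedge therefore has $\D_x$-mass at least $\rho\sigma^3/(4U)$.

We pass to $\nu$ as in Lemma~\ref{lem:poly} and apply the proof of Theorem~\ref{thm:general}. Once $\sin\theta(\wh w,\ws)<b/2$, the sign is determined by $\ws_1\ge b$. \qed

\end{document}
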